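\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ov}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Optimal Transport on Arbitrary Domains]{Strong Concavity and Newton's Method for Optimal Transport on Arbitrary Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

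\begin{abstract}
We show that one generic real parameter can replace the connectedness hypotheses of quantitative optimal transport. Move a fraction $t$ of the target measure to a fixed point. Then for most $t$, Kantorovich's functional decays quadratically in $L^1$ away from its maximizer. This holds for all measures and continuous costs on compact metric spaces, with a constant that does not depend on the measures or the dimension. The norm, the exponent and the size of the exceptional set are sharp. We deduce stability estimates for Kantorovich potentials with no assumption on the supports. For the semi-discrete problem with randomly perturbed weights, we give a two-stage algorithm whose first stage has polynomial expected length and whose second stage converges quadratically. It needs only a twisted $C^2$ cost and a density of bounded variation.
\end{abstract}

\maketitle

\tableofcontents

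\section{Introduction}

Let $X$ and $Y$ be compact metric spaces carrying Borel probability measures $\mu$ and $\nu$, and let $c:X\times Y\to\R$ be a continuous cost. The optimal transport problem asks for a coupling of $\mu$ and $\nu$ of least total cost. By duality, this cost is the maximum of Kantorovich's functional
\[
\Phi(\psi)=\int_X\min_{y\in Y}\big(c(x,y)+\psi(y)\big)\,d\mu(x)-\int_Y\psi\,d\nu .
\]
The problem is called semi-discrete when $Y$ is finite and $\mu$ has a density.

The convergence of numerical methods and the stability of solutions both rest on strong concavity of $\Phi$ at its maximizer, by which we mean that $\Phi$ decays quadratically away from it. This is normally derived from quantitative connectedness of the support of $\mu$. It can fail otherwise, since the maximizer need not even be unique up to constants. In the semi-discrete case, Bansil \cite{Ban19} showed that finitely many well connected pieces are enough if the target weights avoid certain subset sum relations. Random weights do avoid them, but the resulting constant can be exponentially small in the number of targets.

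Our goal is to show that genericity can replace every geometric hypothesis, and that a single generic number is enough. Fix any $y_0\in Y$ and any $R>\max\abs{c(x,y)-c(x,y_0)}$. Let $\Phi_t$ be the functional of the target $(1-t)\nu+t\delta_{y_0}$ and let $\psi_t$ maximize it. We prove that, for all $t\in[0,\sigma]$ outside a set of measure $p\sigma$,
\begin{equation}\label{eq:intro}
\Phi_t(\psi_t)-\Phi_t(\psi)\ \ge\ \frac{p\,\sigma}{8R}\,\norm{\psi-\psi_t}_{L^1(\nu)}^2
\end{equation}
for every admissible $\psi$, where potentials are normalized to vanish at $y_0$ (Theorem \ref{thm:main}). The measures may be singular, their supports may be Cantor sets, and the cost need not be twisted. Neither the dimension nor the size of $Y$ appears. An $L^2$ estimate also holds, after removing from $Y$ a set of small measure that does not depend on $\psi$.

It follows that at these targets the potentials are $\frac12$-H\"older stable under arbitrary changes of both marginals, for any Lipschitz cost. Furthermore, we obtain a smoothed analysis of the semi-discrete problem. If $N$ weights are perturbed independently by $\sigma$, a two-stage algorithm reaches accuracy $\zeta$ after
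\[
O\big(N\log(N\Theta/\sigma)\big)\ \text{gradient evaluations}\quad\text{and}\quad 2\lceil\log_2\log_2(1/\zeta)\rceil\ \text{Newton steps}
\]
in expectation, where $\Theta$ is explicit in the data (Theorem \ref{thm:two}). No Poincar\'e inequality, Ma--Trudinger--Wang condition, convexity of the domain or continuity of the density is needed. These are statements about the perturbed problem, and we show that they are false without the perturbation.

\section{Setup}

\subsection{Notations and Conventions}

We write $\abs Z$ for the Lebesgue measure of a set $Z$, and $\vee,\wedge$ for maximum and minimum. Components of vectors are superscripts, and $\norm\cdot$ is the Euclidean norm or its operator norm.

Fix $y_0\in Y$ and a probability measure $\omega$ on $Y$, and put
\[
\nu_t:=\nu+t(\delta_{y_0}-\omega),\qquad t\in\R .
\]
The family in the introduction is the case $\omega=\nu$. Let $d(y,y'):=\max_x\abs{c(x,y)-c(x,y')}$ and fix $R>\max_y d(y,y_0)$.

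\begin{defin}
If $Y$ is infinite, the class $\B$ of \emph{admissible} functions consists of all $\psi:Y\to\R$ with $\psi(y_0)=0$ and $\abs{\psi(y)-\psi(y')}\le d(y,y')$. If $Y$ is finite, we take the larger class $\B=\{\psi:\psi(y_0)=0,\ \abs\psi\le R\}$.
\end{defin}

In both cases $\B$ is compact in $C(Y)$ and closed under $\vee$ and $\wedge$, and its elements are bounded by $R$. For $\psi\in\B$ put $\psi^c(x):=\min_y(c(x,y)+\psi(y))$ and
\begin{equation}\label{eq:linear}
\Phi_t(\psi):=\int\psi^c\,d\mu-\int\psi\,d\nu_t=\Phi_0(\psi)+t\int\psi\,d\omega,
\qquad \Delta_t(\psi):=\max_\B\Phi_t-\Phi_t(\psi).
\end{equation}
This makes sense for every real $t$. When $\nu_t\ge0$, Kantorovich duality \cite[Theorem 5.10]{Vil09} shows that the maximum over all of $C(Y)$ is attained by a function of the form $\max_x(\varphi(x)-c(x,\cdot))$. We normalize it to vanish at $y_0$ and call it a \emph{Kantorovich potential}. It belongs to $\B$ and satisfies $\abs\psi<R$.

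In sections \ref{sec:spectral}--\ref{sec:two} the problem is semi-discrete. There $Y=\{y_0,\dots,y_N\}$, and we identify $\psi$ with $(\psi^1,\dots,\psi^N)\in\R^N$, with the convention $\psi^0=0$. Thus $\B=[-R,R]^N$. The target is given by its weights
\[
\lambda\in\Lambda:=\Big\{\lambda\in[0,1]^N:\sum_{i=1}^N\lambda^i\le1\Big\},\qquad \lambda^0:=1-\sum_{i=1}^N\lambda^i,
\]
and we write $\Phi$ for its functional and $\Delta=\max\Phi-\Phi$. We take $X\subset\R^n$, put $c_i:=c(\cdot,y_i)$, and assume
\begin{align}
&c_i\text{ is }C^2\text{ in a neighborhood of }X,\tag{Reg}\label{Reg}\\
&\nabla c_i(x)\ne\nabla c_j(x)\text{ for }x\in X,\ i\ne j,\tag{Twist}\label{Twist}\\
&\mu=\rho\,dx,\text{ where }\rho\in BV(\R^n)\text{ vanishes outside }X.\tag{BV}\label{BV}
\end{align}
For example, $\mu$ may be uniform on any bounded set of finite perimeter and positive volume. The Laguerre cells and their masses are
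\[
\Lag_i(\psi):=\{x\in X:c_i(x)+\psi^i=\psi^c(x)\},\qquad G(\psi):=\big(\mu(\Lag_i(\psi))\big)_{i=1}^N .
\]
The level sets of $f_{ij}:=c_i-c_j$ are $\mu$-null, so $\Phi$ is concave and $C^1$ on $\R^N$, with $\nabla\Phi=G-\lambda$.

For $i\neq j$ let $V_{ij}:=\nabla f_{ij}/\norm{\nabla f_{ij}}^2$. Let $\beta_{ij}$ be the variation of the finite signed measure $\dive(\rho V_{ij})=V_{ij}\cdot D\rho+\rho\dive V_{ij}\,dx$. For every $\eta$ which is $C^1$ near $X$ we have
\begin{equation}\label{eq:parts}
\Big|\int V_{ij}\cdot\nabla\eta\,d\mu\Big|\le\int\abs\eta\,d\beta_{ij}.
\end{equation}
The data enter our bounds only through $N$, $R$ and
\[
A:=\max_{i\ne j,\,k}\ \max_X\abs{V_{ij}\cdot\nabla f_{ik}},\qquad B:=\max_{i\ne j}\beta_{ij}(X),\qquad L:=2NB .
\]
Taking $k=j$ gives $A\ge1$, and taking $\eta=f_{10}$ in \eqref{eq:parts} gives $BR\ge1$. For the cost $\frac12\norm{x-y}^2$ and targets at mutual distance at least $s$, we have $A\le\diam(Y)/s$ and $B\le\abs{D\rho}(\R^n)/s$.

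\begin{defin}
The weights are \emph{$\sigma$-perturbed} if $\lambda$ is uniformly distributed in a cube $\bar\lambda+[0,\sigma]^N\subset\Lambda$. The corner $\bar\lambda$ is arbitrary.
\end{defin}

\subsection{Previous Results}

Kitagawa, M\'erigot and Thibert \cite{KMT19} prove convergence of a damped Newton method for the semi-discrete problem. They obtain strong concavity from a Poincar\'e--Wirtinger inequality, and regularity from a Ma--Trudinger--Wang condition and a H\"older density. Bansil \cite{Ban19} allows finitely many pieces, each with a $(q,1)$-Poincar\'e--Wirtinger inequality. His spectral gap is of order $d_\lambda^{1/q}N^{-4}$ and his bound for the first stage is proportional to $d_\lambda^{-2}$. Here $d_\lambda$ is the distance between the proper subset sums of the weights and the subset sums of the masses of the pieces. Already for two pieces of equal mass and uniformly random weights, $d_\lambda$ is typically exponentially small in $N$ \cite{KKLO86}. Combinatorial algorithms for general sources, with running time proportional to $\log(1/\zeta)$, are given in \cite{ARSY24}.

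For general targets, Delalande and M\'erigot \cite{DM23} prove $\frac12$-H\"older stability of potentials for the quadratic cost, when the source density is bounded above and below on a convex set. This has been extended to John domains, Riemannian manifolds and further spaces \cite{LM24,KLM25,HZ26}. Those results hold at every target for a restricted class of sources and costs. Ours hold for every source and cost at most targets. For disconnected supports, \cite{SHM22} gives uniqueness criteria and \cite{For26} bounds the diameter of the set of potentials. Generic uniqueness, without rates, goes back to \cite{GOZ99}. For finite $Y$, Alexandrov's theorem gives quadratic decay at almost every $\lambda$, with no control of the constant. We know of no earlier estimate of the form \eqref{eq:intro}.

Several of our tools are classical. The perturbation $\nu_t$ is a version of the one used to remove degeneracy from transportation programs \cite{Dan63}. The lattice structure of the dual problem and Lemma \ref{lem:order} come from \cite{SS71,Top78}. Using monotonicity to reduce uniqueness to the differentiability of a function of one variable is familiar from the Ising model \cite{LM72}. Proposition \ref{prop:field} is modeled on Weierstrass's fields of extremals, Lemma \ref{lem:sun} is a form of the rising sun lemma, and Theorem \ref{thm:tv} uses an idea of Crandall and Tartar \cite{CT80}. Smoothed analysis was introduced in \cite{ST04}.

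\subsection{Outline of the Paper}

Section \ref{sec:concavity} proves the main inequality, and section \ref{sec:stability} derives stability of potentials. Section \ref{sec:spectral} specializes to finite targets. Sections \ref{sec:newton} and \ref{sec:first} treat Newton's method and first order methods, which are combined in section \ref{sec:two}. Section \ref{sec:sharp} contains the lower bounds.

\section{Strong Concavity Estimates}\label{sec:concavity}

This section is devoted to our main result.

\begin{thm}\label{thm:main}
For every $K>0$ there are Borel sets $Z\subset\R$ and $E\subset\R\times Y$, the latter with slices $E_t\subset Y$, such that
\[
\abs Z\le\frac{2R}K,\qquad \int_\R\omega(E_t)\,dt\le\frac{2R}K,
\]
and the following holds. If $\psi_*$ maximizes $\Phi_t$ on $\B$, then for all $\psi\in\B$,
\begin{align}
\Delta_t(\psi)&\ge\frac1{4K}\norm{\psi-\psi_*}_{L^1(\omega)}^2&&\text{if }t\notin Z,\label{eq:L1}\\
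\Delta_t(\psi)&\ge\frac1{2K}\int_{Y\setminus E_t}\abs{\psi-\psi_*}^2\,d\omega&&\text{for every }t.\label{eq:L2}
\end{align}
Moreover, for all but countably many $t$ the maximizer is unique up to $\omega$-null sets.
\end{thm}

Inequality \eqref{eq:intro} is \eqref{eq:L1} with $\omega=\nu$ and $K=2R/(p\sigma)$. The idea of the proof is that the maximizers increase with $t$, and that this increasing family controls $\Phi_t$ in all directions at once. Since the family is bounded, it can move quickly only for a short time.

A functional $\Psi$ on $\B$ is \emph{supermodular} if
\[
\Psi(\psi\vee\psi')+\Psi(\psi\wedge\psi')\ge\Psi(\psi)+\Psi(\psi').
\]
Every $\Phi_t$ is supermodular, because linear terms give equality and
\begin{equation}\label{eq:lattice}
(\psi\wedge\psi')^c=\psi^c\wedge\psi'^c,\qquad(\psi\vee\psi')^c\ge\psi^c\vee\psi'^c .
\end{equation}

\begin{lem}\label{lem:order}
A continuous supermodular functional on $\B$ has a largest maximizer. If $\Psi,\Psi'$ are two such functionals and $\Psi'-\Psi$ is nondecreasing, then their largest maximizers satisfy $\psi\le\psi'$.
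\end{lem}

\begin{proof}
Let $\psi,\psi'$ be any maximizers of $\Psi,\Psi'$. Then
\[
\Psi'(\psi\vee\psi')-\Psi'(\psi')\ge\Psi'(\psi)-\Psi'(\psi\wedge\psi')\ge\Psi(\psi)-\Psi(\psi\wedge\psi')\ge0,
\]
so $\psi\vee\psi'$ maximizes $\Psi'$. Taking $\Psi'=\Psi$, we see that the compact set of maximizers is closed under $\vee$. If $(z_k)$ is dense in $Y$, an element of this set that maximizes $\sum2^{-k}\psi(z_k)$ is therefore its largest element. For the second claim, $\psi\vee\psi'$ is a maximizer of $\Psi'$, so $\psi\vee\psi'\le\psi'$.
\end{proof}

From now on $\psi_t$ denotes the largest maximizer of $\Phi_t$. By \eqref{eq:linear} and Lemma \ref{lem:order}, $\psi_t(y)$ is nondecreasing in $t$. It is continuous in $y$, and hence jointly Borel. The next inequality has no exceptional set.

\begin{prop}\label{prop:field}
For every $t\in\R$ and $\psi\in\B$,
\begin{equation}\label{eq:field}
\Delta_t(\psi)\ge\int_t^\infty\!\!\int_Y(\psi-\psi_s)_+\,d\omega\,ds+\int_{-\infty}^t\int_Y(\psi_s-\psi)_+\,d\omega\,ds .
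\end{equation}
\end{prop}

\begin{proof}
Put $e_+(s):=\Delta_s(\psi\vee\psi_s)\ge0$ and $e_-(s):=\Delta_s(\psi\wedge\psi_s)\ge0$. Supermodularity of $\Phi_t$ gives $\Delta_t(\psi)\ge e_+(t)+e_-(t)$.

Let $s<s'$ and $u:=\psi\vee\psi_s$. Since $\psi_s\le\psi_{s'}$, we have $u\vee\psi_{s'}=\psi\vee\psi_{s'}$. Supermodularity and the optimality of $\psi_s$ give
\[
\Phi_s(u)+\Phi_s(\psi_{s'})\le\Phi_s(\psi\vee\psi_{s'})+\Phi_s(u\wedge\psi_{s'})\le\Phi_s(\psi\vee\psi_{s'})+\Phi_s(\psi_s).
\]
Rearranging and using \eqref{eq:linear}, we find
\[
e_+(s)\ge\Phi_s(\psi_{s'})-\Phi_s(\psi\vee\psi_{s'})=e_+(s')+(s'-s)\,a(s'),
\]
where $a(s):=\int(\psi-\psi_s)_+\,d\omega$ is nonincreasing. Summing over the points $t+k\delta$ gives
\[
e_+(t)\ge\sum_{k\ge1}\delta\,a(t+k\delta)\ge\int_{t+\delta}^\infty a(s)\,ds .
\]
Letting $\delta\to0$ yields the first term of \eqref{eq:field}. Exchanging $\vee$ and $\wedge$ gives, for $s'<s$,
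\[
e_-(s)\ge e_-(s')+(s-s')\int(\psi_{s'}-\psi)_+\,d\omega ,
\]
and the same summation yields the second term.
\end{proof}

For a nondecreasing $g:\R\to[-R,R]$ define
\[
\kappa_g(t):=\sup_{r\ne0}\frac2{r^2}\int_t^{t+r}\big(g(s)-g(t)\big)\,ds\in[0,\infty].
\]

\begin{lem}\label{lem:sun}
For every $K>0$ we have $\abs{\{\kappa_g>K\}}\le2R/K$.
\end{lem}

\begin{proof}
Let $q(s):=Ks^2/2-\int_0^sg$, and let $\hat q$ be its convex envelope. Both grow quadratically. Suppose that $q(t)=\hat q(t)$, and let $b$ be the slope of any supporting line of $\hat q$ at $t$. This line also supports $q$, so comparing one-sided derivatives gives
\[
Kt-g(t-)\le b\le Kt-g(t+).
\]
As $g$ is nondecreasing, $b=Kt-g(t)$. The inequality $q(t+r)\ge q(t)+br$ then says that $\kappa_g(t)\le K$.

On each component of the open set $\{q>\hat q\}$ the function $\hat q$ is affine. So the component is a bounded interval $(t_1,t_2)$, and one line supports $\hat q$ at both endpoints. Hence $K(t_2-t_1)=g(t_2)-g(t_1)$. These increments sum to at most $2R$.
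\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $g_y(s):=\psi_s(y)$ and $g(s):=\int\psi_s\,d\omega$, and define
\[
Z:=\{t:\kappa_g(t)>K\},\qquad E:=\{(t,y):\kappa_{g_y}(t)>K\}.
\]
These sets are Borel, since the supremum may be taken over rational $r$. Lemma \ref{lem:sun} and Fubini's theorem give the bounds on their size.

We first take $\psi_*=\psi_t$ and write $h=\psi-\psi_t$. For $s\ge t$ we have $(\psi-\psi_s)_+\ge h_+-(\psi_s-\psi_t)$. If $t\notin Z$, then for every $r\ge0$ the first term of \eqref{eq:field} is at least
\[
\int_t^{t+r}\Big(\norm{h_+}_{L^1(\omega)}-\big(g(s)-g(t)\big)\Big)ds\ge r\norm{h_+}_{L^1(\omega)}-\frac{Kr^2}2 .
\]
The best $r$ gives $\norm{h_+}_{L^1(\omega)}^2/(2K)$. In the same way the second term is at least $\norm{h_-}_{L^1(\omega)}^2/(2K)$. Their sum is at least $\norm h_{L^1(\omega)}^2/(4K)$, which proves \eqref{eq:L1}.

For $y\notin E_t$, the same computation with $g_y$ gives
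\[
\int_t^\infty(\psi(y)-\psi_s(y))_+\,ds+\int_{-\infty}^t(\psi_s(y)-\psi(y))_+\,ds\ge\frac{h(y)^2}{2K}.
\]
Integrating in $y$ proves \eqref{eq:L2}. Applying either inequality to another maximizer shows that it equals $\psi_t$ almost everywhere on the set concerned. So $\psi_t$ may be replaced by any $\psi_*$.

Finally, if $\Delta_t(\psi)=0$ and $s<t<s'$, then \eqref{eq:field} and monotonicity give $\psi_s\le\psi\le\psi_{s'}$ $\omega$-almost everywhere. Thus $\norm{\psi-\psi_t}_{L^1(\omega)}\le g(t+)-g(t-)$, which vanishes for all but countably many $t$.
\end{proof}

The function $g(s)=\int\psi_s\,d\omega$ in fact determines the best constant at every $t$, including $t=0$. Unlike the subset sum condition, the condition $\kappa_g(t)<\infty$ is necessary as well as sufficient.

\begin{prop}
Let $C(t)\in[0,\infty]$ be the least $C$ such that $\norm{\psi-\psi_t}_{L^1(\omega)}^2\le C\Delta_t(\psi)$ on $\B$. Then $\kappa_g(t)\le C(t)\le4\kappa_g(t)$.
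\end{prop}

\begin{proof}
The upper bound was just proved. For the lower bound, note that $\norm{\psi_s-\psi_t}_{L^1(\omega)}=\abs{g(s)-g(t)}$, while $\Phi_s(\psi_s)\ge\Phi_s(\psi_t)$ gives $\Delta_t(\psi_s)\le(s-t)(g(s)-g(t))$. Hence $\abs{g(s)-g(t)}\le C(t)\abs{s-t}$ for all $s$, and so $\kappa_g(t)\le C(t)$.
\end{proof}

\begin{rmk}\label{rmk:abstract}
The proofs above use only that $\Phi_0$ is continuous and supermodular on $\B$ and that $\Phi_t(\psi)=\Phi_0(\psi)+t\int\psi\,d\omega$. In particular they apply to finite measures $\mu,\nu$ of any total masses.
\end{rmk}

\begin{rmk}
Sometimes the parameter is already part of the problem. Adjoin to $Y$ an isolated point $y_0$ with $c(\cdot,y_0)=0$ and take $\omega=\nu$. We obtain the partial transport problem of supplying $(1-t)\nu$ from a part of $\mu$. Its dual is therefore strongly concave at the maximizer for almost every value of the transported mass.
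\end{rmk}

\section{Stability of Potentials}\label{sec:stability}

We give two stability estimates. In the first, only one of the two problems being compared has to be generic.

\begin{thm}
Let $c$ be $C_\nabla$-Lipschitz in each variable, let $\omega=\nu$, and let $K,Z,E$ be as in Theorem \ref{thm:main}. Fix $t\in[0,1]\setminus Z$ and a Kantorovich potential $\psi_*$ of $(\mu,\nu_t)$. Let $\psi$ be a Kantorovich potential of any pair of probability measures $(\mu',\nu')$, and put $W:=W_1(\mu,\mu')+W_1(\nu_t,\nu')$. Then
\begin{gather*}
\norm{\psi-\psi_*}_{L^1(\nu)}\le\sqrt{8KC_\nabla W},\qquad
\norm{\psi-\psi_*}_{L^2(Y\setminus E_t,\,\nu)}\le\sqrt{4KC_\nabla W},\\
\norm{\psi^c-\psi_*^c}_{L^1(\mu)}\le\sqrt{8KC_\nabla W}+2C_\nabla W .
\end{gather*}
\end{thm}

\begin{proof}
Let $\Phi'$ be the functional of $(\mu',\nu')$. The functions $\psi,\psi_*,\psi^c,\psi_*^c$ are $C_\nabla$-Lipschitz, so $\abs{\Phi_t-\Phi'}\le C_\nabla W$ at both $\psi$ and $\psi_*$. Since $\Phi'(\psi)\ge\Phi'(\psi_*)$, we get $\Delta_t(\psi)\le2C_\nabla W$. Theorem \ref{thm:main} gives the first two bounds.

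For the third, \eqref{eq:lattice} gives
\begin{align*}
\int\abs{\psi^c-\psi_*^c}\,d\mu&\le\int\big((\psi\vee\psi_*)^c-(\psi\wedge\psi_*)^c\big)\,d\mu\\
&=\Phi_t(\psi\vee\psi_*)-\Phi_t(\psi\wedge\psi_*)+(1-t)\norm{\psi-\psi_*}_{L^1(\nu)} .
\end{align*}
The difference of the first two terms is at most $\Delta_t(\psi\wedge\psi_*)$, which is at most $\Delta_t(\psi)$ by supermodularity.
\end{proof}

On average over $t$, the dependence on the marginals is even Lipschitz in total variation. We write $\norm\cdot_{TV}$ for the total mass of the variation of a signed measure.

\begin{thm}\label{thm:tv}
Let $c$ be continuous. Let $\psi_t$ and $\psi_t'$ be the largest maximizers built from $(\mu,\nu)$ and $(\mu',\nu')$, with the same $y_0$ and $\omega$. Then
\[
\int_\R\norm{\psi_t-\psi_t'}_{L^1(\omega)}\,dt\le2R\big(\norm{\mu-\mu'}_{TV}+\norm{\nu-\nu'}_{TV}\big).
\]
\end{thm}

\begin{proof}
We allow arbitrary finite measures, as in Remark \ref{rmk:abstract}. Suppose first that $\mu'\ge\mu$ and $\nu'\le\nu$. Then
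\[
\Phi_t'(\psi)-\Phi_t(\psi)=\int\psi^c\,d(\mu'-\mu)+\int\psi\,d(\nu-\nu')
\]
is independent of $t$ and nondecreasing in $\psi$, so $\psi_t'\ge\psi_t$ by Lemma \ref{lem:order}. On $\B$ this difference takes values in an interval $I$ of length $2R(\norm{\mu-\mu'}_{TV}+\norm{\nu-\nu'}_{TV})$. Hence $m(t):=\max\Phi_t'-\max\Phi_t$ lies in $I$ for every $t$.

The function $t\mapsto\max\Phi_t$ is convex, with subgradient $\int\psi_t\,d\omega$ at $t$, and likewise for $\Phi_t'$. Therefore
\[
\int_{-T}^T\norm{\psi_t'-\psi_t}_{L^1(\omega)}\,dt=\int_{-T}^T\int(\psi_t'-\psi_t)\,d\omega\,dt=m(T)-m(-T)\le\abs I .
\]
In the general case, compare both pairs with $(\mu\vee\mu',\nu\wedge\nu')$ and add the two bounds.
\end{proof}

\section{Spectral Estimates}\label{sec:spectral}

We now turn to the semi-discrete problem.

\begin{defin}
A vector $\lambda\in\Lambda$ is \emph{$Q$-conditioned} if there is $\psi_*\in\B$ such that
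\begin{equation}\label{eq:QG}
\Phi(\psi_*)-\Phi(\psi)\ge\frac1Q\norm{\psi-\psi_*}_1^2\qquad\text{for all }\psi\in\B .
\end{equation}
\end{defin}

\begin{thm}\label{thm:spectral}
For $\lambda\in\Lambda$, the set of $t$ for which $\lambda-\frac tN\ov$ lies in $\Lambda$ but is not $Q$-conditioned has measure at most $8RN^2/Q$. If the weights are $\sigma$-perturbed, then
\[
\Prob(\lambda\text{ is not $Q$-conditioned})\le\frac{8RN^2}{\sigma Q}.
\]
Neither statement requires \eqref{Reg}, \eqref{Twist} or \eqref{BV}.
\end{thm}

\begin{proof}
The first claim is \eqref{eq:L1} with $\omega$ uniform on $\{y_1,\dots,y_N\}$ and $K=Q/(4N^2)$.

By compactness of $\B$, the $Q$-conditioned vectors form a closed set. Every point of the cube has the form $z+s\ov$, where $z$ lies in one of the $N$ facets through $\bar\lambda$. On each facet the map $(z,s)\mapsto z+s\ov$ preserves volume. For fixed $z$, the bad values of $s$ have measure at most $8RN/Q$ by the first claim. So the bad part of the cube has volume at most $N\sigma^{N-1}\cdot8RN/Q$.
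\end{proof}

\begin{lem}\label{lem:cons}
Let $\lambda$ be $Q$-conditioned. Then $G(\psi_*)=\lambda$, and for all $\psi\in\B$,
\begin{equation}\label{eq:error}
\norm{\psi-\psi_*}_1\le Q\norm{G(\psi)-\lambda}_\infty,\qquad\Delta(\psi)\le Q\norm{G(\psi)-\lambda}_\infty^2 .
\end{equation}
If $G$ is differentiable at $\psi_*$, then $\inner{DG(\psi_*)v}v\le-\frac2Q\norm v_1^2$ for all $v\in\R^N$.
\end{lem}

\begin{proof}
The maximizer is unique, so it is the Kantorovich potential and lies in the interior of $\B$. Thus $G(\psi_*)=\lambda$. Concavity gives $\Delta(\psi)\le\norm{G(\psi)-\lambda}_\infty\norm{\psi-\psi_*}_1$, which together with \eqref{eq:QG} yields \eqref{eq:error}. For the last claim, insert $\psi=\psi_*+sv$ in \eqref{eq:QG}, divide by $s^2$ and let $s\to0$.
\end{proof}

\begin{rmk}
With probability at least $1-p$ we may take $Q=8RN^2/(p\sigma)$. The spectral gap is then at least $p\sigma/(4RN^2)$, however many components the support has. Also, the first bound in \eqref{eq:error} is the estimate on potentials from which Hausdorff convergence of Laguerre cells is derived in \cite{Ban19,BK20}.
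\end{rmk}

\section{Convergence of Newton Algorithm}\label{sec:newton}

Under our hypotheses $G$ is Lipschitz (Proposition \ref{prop:reg}) but need not be $C^1$. As in \cite{QS93}, we use the Clarke Jacobian $\partial G(\psi)$. This is the convex hull of the limits of $DG$ along points of differentiability tending to $\psi$. It equals $\{DG(\psi)\}$ wherever $G$ is $C^1$. The Newton iteration is
\begin{equation}\label{eq:newton}
\phi_{k+1}=\phi_k-J_k^{-1}\big(G(\phi_k)-\lambda\big),\qquad J_k\in\partial G(\phi_k)\text{ arbitrary}.
\end{equation}
Regularity is needed only at the solution, in the following form.

\begin{defin}
For $\psi\in\R^N$ put $S_{ij}(r):=\{x\in X:\abs{f_{ij}(x)-(\psi^j-\psi^i)}\le r\}$. We call $\psi$ \emph{$M$-regular} if for all $r>0$ and all distinct indices in $\{0,\dots,N\}$,
\[
\beta_{ij}(S_{ij}(r))\le Mr,\qquad\mu\big(S_{ij}(r)\cap S_{ik}(r)\big)\le Mr^2 .
\]
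\end{defin}

\begin{thm}\label{thm:newton}
Let $\lambda$ be $Q$-conditioned and let $\psi_*$ be $M$-regular. Put $C:=\max(320N^2AMQ,L)$. If $\norm{\phi_0-\psi_*}\le1/(2C)$, then the iterates \eqref{eq:newton} are well defined and
\[
\norm{G(\phi_k)-\lambda}\le C\norm{\phi_k-\psi_*}\le2^{-2^k}.
\]
\end{thm}

The main step is a regularity estimate that uses no transversality between the walls of the cells.

\begin{prop}\label{prop:reg}
The map $G$ is $L$-Lipschitz. If $\psi_*$ is $M$-regular, there is a matrix $J_*$ such that for every $r>0$ the map $\psi\mapsto G(\psi)-J_*\psi$ is $\Gamma r$-Lipschitz on the ball of radius $r$ about $\psi_*$, where $\Gamma:=160N^2AM$.
\end{prop}

\begin{proof}
Fix $i\ge1$. For $u=(u^j)_{j\ne i}\in\R^N$ let
\[
H(u):=\mu(\{f_{ij}\le u^j\text{ for all }j\ne i\}).
\]
Then $G^i(\psi)=H(u)$ with $u^j=\psi^j-\psi^i$, an invertible linear change of variables. Almost everywhere, once $H$ is known to be Lipschitz, row $i$ of $DG$ has off-diagonal entries $\partial_jH$ and diagonal entry $-\sum_{j\ne i}\partial_jH$. A matrix built in this way from numbers of size at most $a$ has absolute row and column sums at most $2Na$, and hence norm at most $2Na$.

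Fix a smooth probability density supported in $[-1,1]$, and let $\theta$ be the distribution function of its dilation by $\delta$. The corresponding mollification of $H$ is $H_\delta(u)=\int\prod_{k\ne i}\theta(u^k-f_{ik})\,d\mu$, and
\begin{equation}\label{eq:moll}
\partial_jH_\delta(u)=\int\theta'(u^j-f_{ij})\prod_{k\ne i,j}\theta(u^k-f_{ik})\,d\mu .
\end{equation}
Since $V_{ij}\cdot\nabla f_{ij}=1$, applying \eqref{eq:parts} to $\eta=\theta(u^j-f_{ij})$ gives $0\le\partial_jH_\delta\le B$. As $H_\delta\to H$ pointwise, $H$ is Lipschitz with $0\le\partial_jH\le B$. This proves the first claim. It also gives $\partial_jH_\delta\to\partial_jH$ almost everywhere.

Now let $u_*$ correspond to $\psi_*$. Fix $j\ne i$ and $r>0$, and write $S_k:=S_{ik}(3r)$ for the strips at $\psi_*$. We bound the oscillation of \eqref{eq:moll} over $\norm{u-u_*}_\infty\le r$ and $\delta\le r$.

Choose nonincreasing $C^1$ functions $\vartheta_\pm:\R\to[0,1]$ with $\abs{\vartheta_\pm'}\le2/r$, where $\vartheta_-$ drops from $1$ to $0$ on $[-3r,-2r]$ and $\vartheta_+$ does so on $[2r,3r]$. Put $\chi_\pm:=\prod_{k\ne i,j}\vartheta_\pm(f_{ik}-u_*^k)$. The product in \eqref{eq:moll} lies between $\chi_-$ and $\chi_+$, and on $X$
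\[
\chi_+-\chi_-\le\sum_{k\ne i,j}1_{S_k},\qquad\abs{V_{ij}\cdot\nabla\chi_\pm}\le\frac{2A}r\sum_{k\ne i,j}1_{S_k}.
\]
Let $\tau$ be the tent-shaped probability density on $[u_*^j-3r,u_*^j+3r]$, so that $\tau\le1/(3r)$, and let
\[
P(z):=\int_{-\infty}^z\big(\theta'(u^j-v)-\tau(v)\big)\,dv .
\]
Then $P$ is $C^1$, $\abs P\le1$, and $P$ vanishes outside that interval. Applying \eqref{eq:parts} to $\eta=P(f_{ij})\chi_\pm$ gives
\[
\Big|\int\big(\theta'(u^j-f_{ij})-\tau(f_{ij})\big)\chi_\pm\,d\mu\Big|\le\beta_{ij}(S_j)+\frac{2A}r\sum_{k\ne i,j}\mu(S_j\cap S_k)=:e .
\]
It follows that
\[
\int\tau(f_{ij})\chi_-\,d\mu-e\le\partial_jH_\delta(u)\le\int\tau(f_{ij})\chi_+\,d\mu+e .
\]
These bounds do not depend on $u$ or $\delta$. By $M$-regularity they differ by at most
\[
2\beta_{ij}(S_j)+\frac{13A}{3r}\sum_{k\ne i,j}\mu(S_j\cap S_k)\le6Mr+39(N-1)AMr\le40NAMr .
\]

Letting $\delta\to0$, the essential range of $\partial_jH$ on the cube $\norm{u-u_*}_\infty\le r$ has diameter at most $40NAMr$. These ranges are nested compact sets, so they shrink to a number $w_{ij}$, and
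\[
\abs{\partial_jH(u)-w_{ij}}\le40NAM\norm{u-u_*}_\infty\le80NAM\norm{\psi-\psi_*}
\]
almost everywhere. Build $J_*$ from the numbers $w_{ij}$ as in the first paragraph. Then $\norm{DG(\psi)-J_*}\le\Gamma\norm{\psi-\psi_*}$ almost everywhere. Since $G$ is Lipschitz and balls are convex, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
Write $h=\phi-\psi_*$. For every $\phi$ and $J\in\partial G(\phi)$, Proposition \ref{prop:reg} gives
\[
\norm{J-J_*}\le\Gamma\norm h,\qquad\norm{G(\phi)-\lambda-J_*h}\le\Gamma\norm h^2 .
\]
In particular $DG(\psi_*)=J_*$, so $\inner{J_*v}v\le-2\norm v^2/Q$ by Lemma \ref{lem:cons}. Note that $C\ge2Q\Gamma$. If $\norm h\le1/(2C)$, then $\inner{Jv}v\le-\norm v^2/Q$, and so $\norm{J^{-1}}\le Q$. The error after one step is
\[
J^{-1}\big[(J-J_*)h-(G(\phi)-\lambda-J_*h)\big],
\]
whose norm is at most $2Q\Gamma\norm h^2\le C\norm h^2$. Thus $e_k:=C\norm{\phi_k-\psi_*}$ satisfies $e_0\le\frac12$ and $e_{k+1}\le e_k^2$. The bound on $G(\phi_k)-\lambda$ follows from $L\le C$.
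\end{proof}

It remains to show that the solution is likely to be regular. For $\sigma$-perturbed weights, the maximizer $\psi_*$ is almost surely unique by Theorem \ref{thm:spectral}. By compactness it depends continuously on $\lambda$ on the set where it is unique.

\begin{prop}\label{prop:likely}
If the weights are $\sigma$-perturbed, then
\[
\Prob(\psi_*\text{ is not $M$-regular})\le\frac{144R}M\Big(\frac{NL}\sigma\Big)^3 .
\]
\end{prop}

\begin{proof}
We first show that for $I\subset\{1,\dots,N\}$ and Borel $U\subset\R^I$,
\begin{equation}\label{eq:anti}
\Prob(\psi_*^I\in U)\le(L/\sigma)^{\#I}\abs U,
\end{equation}
where $\psi^I=(\psi^i)_{i\in I}$. Suppose that $\lambda=G(\psi)$ and $\tilde\lambda=G(\tilde\psi)$ agree outside $I$. As $-G$ is the $L$-Lipschitz gradient of a convex function, \cite[Theorem 2.1.5]{Nes18} gives
\[
\norm{\lambda-\tilde\lambda}^2\le-L\inner{\lambda-\tilde\lambda}{\psi-\tilde\psi}\le L\norm{\lambda-\tilde\lambda}\,\norm{\psi^I-\tilde\psi^I}.
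\]
So, once the weights outside $I$ are frozen, $\lambda^I$ is an $L$-Lipschitz function of $\psi_*^I$. The set of $\lambda^I$ with $\psi_*^I\in U$ then has measure at most $L^{\#I}\abs U$, and \eqref{eq:anti} follows by Fubini's theorem.

Next we use the Hardy--Littlewood inequality in the following form. If $\gamma$ is a finite measure on $\R^m$, the set of $u$ such that $\gamma(u+[-r,r]^m)>Mr^m$ for some $r>0$ has measure at most $6^m\gamma(\R^m)/M$. Apply it to $\gamma=(f_{ij},f_{ik})_\#\mu$. The regularity condition for $(i,j,k)$ fails only when $(\psi_*^j-\psi_*^i,\psi_*^k-\psi_*^i)$ lies in a fixed set of area at most $36/M$.

If none of $i,j,k$ is $0$, this confines $(\psi_*^i,\psi_*^j,\psi_*^k)\in[-R,R]^3$ to a set of volume at most $72R/M$. By \eqref{eq:anti}, the probability is at most $72R(L/\sigma)^3/M$. If one index is $0$, the two differences are a volume preserving linear image of the other two coordinates. The probability is then at most $36(L/\sigma)^2/M$, which is smaller because $RL/\sigma\ge1$.

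The same argument with $\gamma=(f_{ij})_\#\beta_{ij}$ bounds the failure probability for a pair $(i,j)$ by $12RB(L/\sigma)^2/M$, which is again smaller. There are $(N+1)N^2\le2N^3$ ordered pairs and triples in all.
\end{proof}

\section{Convergence of First Order Algorithms}\label{sec:first}

By \eqref{eq:QG}, first order methods converge linearly with no regularization of $\Phi$. By an \emph{evaluation} we mean the computation of $\Phi$ and $G$ at one point, that is, of one Laguerre diagram with its integrals.

\begin{prop}\label{prop:first}
Let $\lambda$ be $Q$-conditioned and $0<\eps<R$. A point $\phi\in\B$ with $\Delta(\phi)\le\eps$ is found by either of the following.
\begin{enumerate}
\item Vaidya's cutting plane method, with $O(N\log(8NR/\eps))$ evaluations.
\item Projected accelerated gradient ascent, run $\lceil\log_2(4R/\eps)\rceil$ times in succession for $\lceil2\sqrt{LQ}\,\rceil$ steps each.
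\end{enumerate}
\end{prop}

\begin{proof}
The oscillation of $\Phi$ on $\B$ is at most $4R$. Vaidya's method optimizes a convex function on a cube in $\R^N$ to within $\alpha$ times its oscillation, using $O(N\log(2N/\alpha))$ evaluations and polynomially many arithmetic operations (\cite{Vai96}, see also \cite[Section 2.3]{Bub15}). This gives (1).

By \cite[Theorem 4.4]{BT09}, $k$ accelerated steps from $\phi\in\B$ give $\phi'\in\B$ with $\Delta(\phi')\le2L\norm{\phi-\psi_*}^2/(k+1)^2$. By \eqref{eq:QG} this is at most $2LQ\Delta(\phi)/(k+1)^2$. So each run halves $\Delta$, which gives (2).
\end{proof}

Theorem \ref{thm:main} also applies to Sinkhorn's algorithm. Its classical contraction rate is exponentially close to $1$ as the regularization $\gamma$ tends to $0$. Polynomial rates are known under geometric hypotheses on a marginal, such as convexity of its support \cite{CDV24}. We obtain one for every source. With sums over $i=0,\dots,N$, put
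\[
\mathcal Z_\psi:=\sum_ie^{-(c_i+\psi^i)/\gamma},\qquad\pi_i:=\frac{e^{-(c_i+\psi^i)/\gamma}}{\mathcal Z_\psi},\qquad\Phi^\gamma(\psi):=-\gamma\int\log\mathcal Z_\psi\,d\mu-\sum_i\lambda^i\psi^i ,
\]
and $G_\gamma^i:=\int\pi_i\,d\mu$. A Sinkhorn step adds $\gamma\log(G_\gamma^i/\lambda^i)$ to each $\psi^i$, $0\le i\le N$. We then subtract a constant to restore $\psi^0=0$, which does not change $\Phi^\gamma$.

\begin{prop}
Let $\mu$ be arbitrary and $c$ continuous. Suppose that all $N+1$ weights determined by $\lambda-\frac tN\ov$ are at least $\lambda_{\min}>0$ for $t\in[0,\sigma]$. Put $R':=R+\gamma\log(1/\lambda_{\min})$. For all $t\in[0,\sigma]$ outside a set of measure $p\sigma$, every Sinkhorn step for these weights, after the first, multiplies $\max\Phi^\gamma-\Phi^\gamma$ by at most
\[
1-\frac{p\,\sigma\,\gamma}{4R'N^2}.
\]
\end{prop}

\begin{proof}
We have $\mathcal Z_{\psi\vee\psi'}+\mathcal Z_{\psi\wedge\psi'}=\mathcal Z_\psi+\mathcal Z_{\psi'}$ and $\mathcal Z_{\psi\vee\psi'}\le\mathcal Z_\psi\wedge\mathcal Z_{\psi'}$. Hence $\mathcal Z_{\psi\vee\psi'}\mathcal Z_{\psi\wedge\psi'}\le\mathcal Z_\psi\mathcal Z_{\psi'}$, so $\Phi^\gamma$ is supermodular.

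Before normalization, the updated coordinate equals $\gamma\log\int e^{-c_i/\gamma}\mathcal Z_\psi^{-1}d\mu-\gamma\log\lambda^i$. So every step lands in $[-R',R']^N$. The maximizer exists because the weights are positive, and it is a fixed point, so it lies in this cube too. By Remark \ref{rmk:abstract} and the proofs of Theorem \ref{thm:spectral} and Lemma \ref{lem:cons}, the bounds \eqref{eq:error} hold for $\Phi^\gamma$ on this cube with $Q=8R'N^2/(p\sigma)$, for $t$ outside a set of measure $p\sigma$.

One step increases $\Phi^\gamma$ by
\[
-\gamma\int\log\sum_i\frac{\pi_i\lambda^i}{G_\gamma^i}\,d\mu+\gamma\sum_i\lambda^i\log\frac{\lambda^i}{G_\gamma^i}\ \ge\ 2\gamma\norm{G_\gamma-\lambda}_\infty^2 ,
\]
by the inequalities of Jensen and Pinsker. By \eqref{eq:error} this is at least $(2\gamma/Q)(\max\Phi^\gamma-\Phi^\gamma)$.
\end{proof}

\section{Two-Stage Algorithm}\label{sec:two}

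We follow the plan of \cite{Ban19}: a first order method brings us close to the solution, and Newton's method finishes. No subset sums have to be estimated. For $\ell\ge1$ put
\begin{gather*}
Q_\ell:=2^{\ell+4}RN^2/\sigma,\qquad M_\ell:=2^{\ell+9}R(NL/\sigma)^3,\\
C_\ell:=\max(320N^2AM_\ell Q_\ell,L),\qquad\eps_\ell:=1/(4C_\ell^2Q_\ell).
\end{gather*}
Here $A$ and $B$ may be replaced by any upper bounds for them.

\begin{alg}\label{alg}
The input is a tolerance $\zeta\in(0,\frac14]$. For $\ell=1,2,\dots$ perform the following round.
\begin{description}
\item[Stage 1] Run one of the methods of Proposition \ref{prop:first} for the number of steps prescribed by $Q=Q_\ell$ and $\eps=\eps_\ell$. Call the output $\phi_0$.
\item[Stage 2] Make $\lceil\log_2\log_2(1/\zeta)\rceil$ Newton steps \eqref{eq:newton} from $\phi_0$, abandoning the round if a matrix is singular. If the last iterate satisfies $\norm{G(\phi)-\lambda}\le\zeta$, return it and stop.
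\end{description}
\end{alg}

\begin{thm}\label{thm:two}
Assume \eqref{Reg}, \eqref{Twist} and \eqref{BV}, let the weights be $\sigma$-perturbed, and put $\Theta:=2ABR$. Algorithm \ref{alg} almost surely returns $\phi$ with $\norm{G(\phi)-\lambda}\le\zeta$. The expected total number of Newton steps is at most $2\lceil\log_2\log_2(1/\zeta)\rceil$. The expected total number of evaluations in Stage 1 is
\[
O\Big(N\log\frac{N\Theta}\sigma\Big)\qquad\text{or}\qquad O\Big(N^{3/2}\sqrt{\frac{BR}\sigma}\,\log\frac{N\Theta}\sigma\Big)
\]
for the cutting plane method and the gradient method respectively. The implied constants are absolute, and in particular independent of $\zeta$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:spectral} and Proposition \ref{prop:likely}, with probability at least $1-2^{-\ell}$ the vector $\lambda$ is $Q_\ell$-conditioned and $\psi_*$ is $M_\ell$-regular. In that case Stage 1 of round $\ell$ gives
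\[
\norm{\phi_0-\psi_*}^2\le Q_\ell\eps_\ell=\frac1{4C_\ell^2},
\]
and the round succeeds by Theorem \ref{thm:newton}. So round $\ell$ is performed with probability at most $2^{1-\ell}$, and the expected number of rounds is at most $2$. This proves the first two claims.

Next, $R/\eps_\ell=4(RC_\ell)^2(Q_\ell/R)$, where
\[
RC_\ell=\max\big(320N^2A(R^2M_\ell)(Q_\ell/R),\,RL\big),\qquad R^2M_\ell=2^{\ell+9}(NRL/\sigma)^3,\qquad RL=2NBR .
\]
Each of $N$, $A$, $BR$ and $1/\sigma$ is at least $1$. Hence $\eps_\ell<R$ and $\log(R/\eps_\ell)=O(\ell+\log(N\Theta/\sigma))$. Also $LQ_\ell=2^{\ell+5}N^3BR/\sigma$. We multiply the costs in Proposition \ref{prop:first} by $2^{1-\ell}$ and sum over $\ell$. Both bounds follow because $\sum\ell\,2^{-\ell/2}<\infty$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

A single family of examples shows that the norm, the exponent and the size of $Z$ in \eqref{eq:L1} are optimal.

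\begin{prop}
For every $N\ge1$ and $\sigma\in(0,1]$ there is a problem with $N+1$ targets, $R=2$ and $\omega=\nu$ with the following property. For every $t\in[0,\sigma]$ there are a maximizer $\psi_*$ of $\Phi_t$ and $\psi\in\B$ such that
\[
\Delta_t(\psi)\le\sigma N^{-2},\qquad\norm{\psi-\psi_*}_{L^q(\nu)}=N^{-1/q}\quad\text{for all }1\le q\le\infty .
\]
\end{prop}

\begin{proof}
Let $X=Y=\{y_0,\dots,y_N\}$ be the vertices of a regular simplex with unit edges, and let $c(x,y)=\norm{x-y}^2$. Let $\nu$ be uniform on $y_1,\dots,y_N$. Put $\mu(\{y_i\})=(1-\sigma i/N)/N$ for $i\ge1$, with the remaining mass at $y_0$.

If $\psi$ is the indicator of a set $U$ minus its value at $y_0$, then $\psi^c=\psi$ and $\Phi_t(\psi)=\mu(U)-\nu_t(U)$. The optimal cost is $\sum_y(\mu(\{y\})-\nu_t(\{y\}))_+$. So the set of points where $\mu$ exceeds $\nu_t$ gives a maximizer $\psi_*$. Choose $i\ge1$ with $\abs{t-\sigma i/N}\le\sigma/N$, and form $\psi$ by switching the membership of $y_i$ in this set. Then $\abs{\psi-\psi_*}$ is the indicator of $y_i$, and $\Delta_t(\psi)=\abs{t-\sigma i/N}/N$.
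\end{proof}

An inequality $\norm{\psi-\psi_*}_{L^q(\nu)}^a\le C\Delta_t(\psi)$, valid for even one $t\in[0,\sigma]$, therefore requires $C\ge N^{2-a/q}/\sigma$. A constant independent of $N$ forces $a\ge2q$. So the exponent $2$ cannot be lowered, and with this exponent $L^1$ cannot be replaced by any $L^q$ with $q>1$. For $a=2$ and $q=1$ we see that $Z$ must contain $[0,\sigma]$ whenever $4K<1/\sigma$, so the order $R/K$ of $\abs Z$ is correct. The same example shows that the factor $N^2$ in the first part of Theorem \ref{thm:spectral} is needed.

Finally, no deterministic method has a bound like that of Theorem \ref{thm:two} for unperturbed weights, even with access to derivatives of all orders.

\begin{prop}
Let $n=N=1$, $X=[-8,8]$, $c_0=0$, $c_1(x)=-x$ and $\lambda=\frac12$. Consider a deterministic algorithm which learns the germ of $\Phi$ at each point it queries. Suppose that it returns $\phi$ with $\abs{G(\phi)-\lambda}\le\zeta$ for every density with $\abs{D\rho}(\R)\le2$. Then for one such density it makes at least $\log_{16}(1/(2\zeta))-1$ queries.
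\end{prop}

\begin{proof}
Given signs $s_1,s_2,\ldots\in\{\pm1\}$, put $z_0=0$, $z_{k+1}=z_k+2s_{k+1}8^{-k}$ and $I_k=z_k+8^{-k}[-8,8]$. The two possible intervals $I_{k+1}$ are disjoint subsets of $I_k$. For each $k\ge0$, spread mass $\frac{15}{32}16^{-k}$ uniformly on each of the two intervals
\[
z_k+8^{-k}\big(\pm6-\tfrac2{15}s_{k+1}+[-1,1]\big).
\]
These lie in $I_k$, one on each side of $I_{k+1}$. The result is a probability density with total variation $\sum_k4\cdot\frac{15}{64}2^{-k}\le2$.

We have $\mu(I_k)=16^{-k}$, with equal masses to the left and right of $I_k$. Hence
\begin{equation}\label{eq:resid}
\abs{G(\phi)-\tfrac12}\ge\tfrac12\,16^{-k}\qquad\text{for }\phi\notin I_k .
\end{equation}
The shift $\frac2{15}s_{k+1}$ is chosen so that $\int_{I_k}(x-z_k)\,d\mu$ is independent of $k$. This integral tends to $0$, so the barycenter of $\mu$ on $I_k$ is $z_k$. Now
\[
\Phi(\phi)=\int\min(0,\phi-x)\,d\mu(x)-\phi/2,
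\]
and for $\phi\notin I_k$ the integrand is affine in $x$ on $I_k$. So the restriction of $\Phi$ to $\R\setminus I_k$ depends only on $s_1,\dots,s_k$.

At the $k$th query we choose $s_k$ so that the query point is outside $I_k$. The answer is then consistent with all later choices of signs. If the algorithm stops after $k$ queries, we choose $s_{k+1}$ so that its output is outside $I_{k+1}$. By \eqref{eq:resid}, $\zeta\ge\frac1216^{-k-1}$.
\end{proof}

\end{document}
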